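# Finite-Step Contractive Sets for LPV Systems: Nearly Worst-Case Vertex Complexity on Open Sets of Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodically contractive polytopes have been proposed as simple substitutes for contractive terminal sets in predictive control of LPV systems. This paper establishes a limit on what they can save. For a plant with $n$ states and a constant input matrix of rank $m$, where $1\le m\le n-2$, one polytope with $O(\varepsilon^{-(n-m-1)/2})$ vertices certifies a decay rate within a factor $1+\varepsilon$ of any nonzero optimal rate. We prove that every smaller exponent fails on a nonempty open set of plants, provided that the scheduling set is a simplex with sufficiently many vertices. The lower bound concerns the average number of vertices per time step. It holds for every period, and also for aperiodic tubes. It gives a lower bound on the size of the linear programs in vertex-based tube MPC. It also shows that, for Gaussian random plants with $n\ge m+4$ and sufficiently many scheduling vertices, the least terminal set complexity has infinite expectation conditional on stabilizability.

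## 1 Introduction

A *linear parameter-varying* (LPV) system $x(k+1)=A(\theta(k))x(k)+Bu(k)$ must be controlled with knowledge of the present scheduling value $\theta(k)$, but not of the future ones. Its stabilizability can be certified by a *controlled contractive* polytope [2], and tube-based *model predictive control* (MPC) uses such a polytope both as a terminal set and as the shape of the predicted tube. With vertex control laws, each vertex adds decision variables at each prediction step.

Hanema, Lazar and Tóth [1] showed that a periodic sequence of polytopes, contracting once per period, can take over both roles. The size of their on-line problem depends on the complexity of the individual sets, and a long period costs nothing in itself. Other ways of limiting complexity include heterogeneous tubes [3] and polyhedral Lyapunov functions of fixed size [4]; see [5] for a survey. The construction in [1] raises a basic question. If the period is unrestricted, can the sets be kept simple, at least for typical plants?

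The closest negative result is due to Ahmadi and Jungers [6]. For switched systems without input, they showed that no bound depending only on the dimension and the number of modes limits the size of a polytopic Lyapunov function. This concerns one fixed polytope and specially chosen families. For typical systems without input, the evidence points towards simplicity. The invariant polytope algorithms of [7] usually terminate in experiments. Maesumi's conjecture, discussed in [8], asserts that the worst switching sequence can almost always be chosen periodic. For an open class of planar systems, the worst sequences are known to have zero entropy [9]. Moreover, the simplest obstruction to a small contractive polytope, an irrational rotation, disappears when periodic sets are allowed (Section 5).

This paper answers the question negatively for systems with an input. Put $d=n-m-1\ge1$. Classical convex approximation gives a contractive polytope with $O(\varepsilon^{-d/2})$ vertices at relative distance $\varepsilon$ from the optimal decay rate. For every $s<d/2$, and a scheduling simplex with sufficiently many vertices, we construct an open set of plants on which all such certificates need at least $c\varepsilon^{-s}$ vertices per step on average. The open set and the constant $c$ are independent of $\varepsilon$ and of the period. Thus the general exponent cannot be lowered by time variation, by discarding a null or meagre set of plants, or by both together. We are not aware of an earlier lower bound that holds on an open set and for all periods.

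The mechanism is that an optimal input balances several scheduling values against each other. These ties survive perturbation of the plant, because the input adjusts to restore them. Exponentially many scheduling sequences therefore remain critical, and we arrange for them to require different vertices. Two familiar ideas enter the construction. Balancing turns a worst case into an expectation, as in binomial hedging [13]. Repeated folding generates curvature at many scales, as in the approximations of [14, 15].

Section 2 fixes the setting, and Section 3 states the complexity bounds. The plants are constructed in Section 4. Section 5 contains two examples. All proofs are collected in the Appendix.

## 2 Preliminaries

### 2.1 Notation and basic definitions

We write $\|\cdot\|$ for the $\infty$-norm, $\|\cdot\|_2$ for the Euclidean norm, and $\partial W$ for the subdifferential of a convex function $W$. A *PC-set* is a compact convex set with the origin in its interior. The number of vertices of a polytope $S$ is $t(S)$. The convex hull is denoted by $\operatorname{convh}$, and $\pm S=S\cup(-S)$.

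### 2.2 Problem setup

Consider
$$x(k+1)=A(\theta(k))x(k)+Bu(k),\qquad A(\theta)=\sum_{j=1}^q\theta_jA_j, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $\theta$ varies arbitrarily in the standard simplex $\Theta\subset\mathbb R^q$. Both $x(k)$ and $\theta(k)$ are measured. A *plant* is a tuple $\Sigma=(A_1,\dots,A_q,B)$. Openness refers to perturbations of all entries of these matrices. Throughout,
$$\operatorname{rank}B=m\ge1,\qquad d:=n-m-1\ge1.$$

### 2.3 Finite-step contraction

Write $S\to S'$ if, for all $x\in S$ and $\theta\in\Theta$, there is a $u$ with $A(\theta)x+Bu\in S'$.

**Definition 1.** A *tube* is a sequence of polytopic PC-sets $S_0\to S_1\to\cdots$. Its *rate* and its *complexity* are, respectively,
$$\limsup_{k\to\infty}\ \max_{x\in S_k}\|x\|^{1/k},\qquad \liminf_{I\to\infty}\frac1I\sum_{k<I}t(S_k).$$
If $S_{k+M}=\lambda S_k$ for all $k$, the tube is *controlled $(M,\lambda)$-contractive*. The *optimal rate* $\rho(\Sigma)$ is the infimum of all $\mu>0$ such that $S\to\mu S$ for some PC-set $S$. The plant is *stabilizable* if $\rho(\Sigma)<1$.

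An $(M,\lambda)$-contractive tube has rate $\lambda^{1/M}$, and its complexity is the mean vertex count over one period. The terminal sets of [1] have $\lambda<1$ and must also respect state and input constraints. Lower bounds for Definition 1 therefore apply to them. Conversely, a periodic sequence meets any PC-set constraints after it is scaled down.

Choose coordinates $x=(y,v)\in\mathbb R^{d+1}\times\mathbb R^m$ in which $B=[0\ \ I]^\top$. Let $\pi x=y$, and let $[F_j\ \ G_j]$ be the upper block row of $A_j$. The input determines the next value of $v$, but it does so before the next scheduling value is known. Accordingly, write $P\rightsquigarrow P'$ if
$$\forall y\in P\ \ \exists v\ \ \forall j:\quad F_jy+G_jv\in P'.$$
This relation is preserved when both sets are replaced by their symmetric convex hulls. Passing to $(F_j,G_j)$ reverses the usual input-filter construction [12].

**Lemma 2.**

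1. If $S\to S'$, then $\pi S\rightsquigarrow\pi S'$.
2. Let $P$ be a PC-set with $P\rightsquigarrow\mu P$, where $\mu>0$, and let $0<\varepsilon\le1$. Then some polytopic PC-set $S$ satisfies $S\to(1+\varepsilon)\mu S$ and $t(S)\le C(n)\varepsilon^{-d/2}$.

## 3 Complexity of finite-step contractive sets

The following upper bound is immediate from Lemma 2. It rests on the approximation theorem of [10]; polytope approximation was applied to systems without input in [11].

**Proposition 3.** For every plant, every $\mu>\rho(\Sigma)$ and every $\varepsilon\in(0,1]$, there is a controlled $(1,(1+\varepsilon)\mu)$-contractive polytope with at most $C(n)\varepsilon^{-d/2}$ vertices. In particular, if $\rho(\Sigma)>0$, the rate $(1+\varepsilon)\rho(\Sigma)$ is achieved with $O(\varepsilon^{-d/2})$ vertices.

The main result shows that this exponent is approached on open sets, whatever the period.

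**Theorem 4.** Let $m\ge1$, $n\ge m+2$ and $0<s<(n-m-1)/2$. There is a $q_0$ such that, for every $q\ge q_0$, there are a nonempty open set $\mathcal U$ of plants and a constant $c>0$ with the following property. For all $\Sigma\in\mathcal U$ and all $\varepsilon\in(0,1]$, every tube of rate at most $(1+\varepsilon)\rho(\Sigma)$ has complexity at least
$$c\,\varepsilon^{-s}.$$
Moreover, $\rho>0$ on $\mathcal U$, and $\mathcal U$ is invariant under multiplication of all $A_j$ by a common positive number.

In particular, no plant in $\mathcal U$ attains its optimal rate with a periodic sequence of polytopes.

The theorem also applies when stability is the only objective. By the count in [1, Section 4], the linear program solved at time $k$, with horizon $N$, has at least $mq\sum_{i=1}^Nt(S_{k+i})$ variables. Taking $\varepsilon=1/\rho-1$ and decreasing $c$ gives the next statement.

**Corollary 5.** Let $\Sigma\in\mathcal U$ and $1/2\le\rho(\Sigma)<1$. Every controlled $(M,\lambda)$-contractive tube with $\lambda\le1$ has complexity at least $c(1-\rho(\Sigma))^{-s}$. Averaged over one period, the linear programs of [1] then have at least $cNmq(1-\rho(\Sigma))^{-s}$ variables.

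Openness also yields an average-case bound. For a stabilizable plant, let $t^\star(\Sigma)$ be the infimum of the complexities of its $(M,\lambda)$-contractive tubes, over all $M$ and all $\lambda<1$.

**Corollary 6.** Let $n,m,s,q$ be as in Theorem 4, and let the entries of $\Sigma$ be independent standard Gaussian variables. There are $c,C>0$ such that, for all large $X$,
$$cX^{-1/s}\le\Pr\bigl(t^\star>X\mid\rho<1\bigr)\le CX^{-2/d}.$$
If $n\ge m+4$ and $q$ is sufficiently large, then $\mathbb E[t^\star\mid\rho<1]=\infty$.

## 4 Construction details

### 4.1 The plants

The plants act on a register $z\in\Omega:=[-1,1]^d$. A *write cycle* appends one binary digit to every coordinate, which creates many critical states. A *read cycle* magnifies small differences in $z$, which prevents one vertex from serving two of these states.

There are four design parameters: $r\in(0,1)$, an integer $h$, and $K,\eta>0$. Put
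$$g=\frac1{4h^2},\qquad\gamma=\frac g4,\qquad\omega=\frac{\gamma}{2\cdot10^{d}},\qquad C_d=4^{d+1}(d+2),\qquad\alpha=\log\frac2{r^{d+2}}.$$
First choose $r$ close to one, and then $h$ large, so that $r^d\ge1/2$, $h\ge2C_d$, $(1-\gamma)^{d+2}>r$, and
$$\log\frac1r+\alpha\,\frac{\log(1/\omega)}{\log(h/C_d)}<\frac ds\log2. \tag{2}$$
This is possible because the left side tends to $2\log2$ as $r\to1$ and $h\to\infty$. Next fix
$$K\ge\max\{8(5d+7),\,m/\gamma\},\qquad \vartheta:=\frac K{K+m-1}\ge1-\gamma.$$
Finally, $\eta$ is taken sufficiently small.

In the construction and its proofs, constants in $O(\cdot)$ are independent of $\eta$. Constants named $c$ or $C$ may depend on $\eta$. Neither kind depends on the plant within the family defined below.

There are $2d+1$ *phases*: the hub $0$, the write phases $1,\dots,d$, and the read phases $-1,\dots,-d$. The labels $\pm(d+1)$ also denote the hub. Each *mode* $j$, that is, each vertex of $\Theta$, has a source phase $a$, a target phase $b$, and two affine maps $f_j,Z_j$. With $\bar v=v_2+\dots+v_m$ and $1\le l\le d$, they are as follows.

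| Mode | Source, target | $f_j(z,v)$ | $Z_j(z,v)$ |
|---|---|---|---|
| start reading | $0,\ -1$ | $K(1-\gamma)v_1-\bar v$ | $rz$ |
| start writing | $0,\ 1$ | $-K\gamma v_1-\bar v$ | $rz$ |
| write $\pm$ | $l,\ l+1$ | $\pm Kv_1/2-\bar v$ | $(rz_2,\dots,rz_d,(rz_1\pm1)/2)$ |
| read $e\in\{-h,\dots,h\}$ | $-l,\ -l-1$ | $g(2ehz_1-e^2+2(-1)^ev_1)-\bar v$ | $(rz_2,\dots,rz_d,v_1)$ |
| auxiliary $i\in\{2,\dots,m\}$ | each $a,\ 0$ | $Kv_i$ | $0$ |

The modes in the first four rows are the *main* modes. For $m=1$ there are no others. Let $q_0$ be the total number of modes.

The phases do not restrict the scheduling. They are represented by directions in the state space. Choose orthogonal matrices $O_a$ of order $d+1$ whose first columns $o_a$ are pairwise linearly independent, and put
$$J_a(\tau,\zeta)=O_a(\tau,\sqrt\eta\,\zeta),\qquad(\tau,\zeta)\in\mathbb R\times\mathbb R^d.$$
Let $\tilde f_j,\tilde Z_j$ be any affine maps whose coefficients differ from those of $f_j,Z_j$ by less than $\eta$. Define $F_j,G_j$ by
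$$F_jJ_a(1,z)+G_jv=J_b\bigl(1+\eta\tilde f_j(z,v),\ \tilde Z_j(z,v)\bigr)\quad\text{for all }z,v. \tag{3}$$
If $q>q_0$, the remaining pairs $(F_j,G_j)$ are arbitrary with entries of modulus less than $\eta$, and have no source phase.

Equation (3) is an affine bijection between $(\tilde f_j,\tilde Z_j)$ and $(F_j,G_j)$. The lower block rows of the $A_j$ are free. For $B$ near $[0\ \ I]^\top$, the coordinates of Section 2.3 can be chosen continuously in $B$. We have therefore defined a nonempty open set $\mathcal U_0$ of plants. The lemmas below hold for all of them, once $\eta$ is small.

### 4.2 Critical states

Let $\Upsilon=[-\frac12,\frac12]^m$ and $\Omega'=\frac{3+r}4\Omega$. For $(z,v)\in\Omega\times\Upsilon$, put
$$\tau_j=1+\eta\tilde f_j(z,v),\qquad z^j=\tilde Z_j(z,v)/\tau_j.$$
Then $z^j\in\Omega'$. Given a convex function $W_b$ on $\Omega$ for the target of $j$, define
$$\Phi_j(z,v)=\tilde f_j(z,v)+\tau_jW_b(z^j).$$
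This function is convex, since the perspective of a convex function is convex. Each $\xi^j\in\partial W_b(z^j)$ determines a subgradient $\nabla\Phi_j$ by the chain rule, and all subgradients arise in this way. If $W_b$ and $\xi^j$ are $O(1)$, then
$$\Phi_j=f_j+W_b\circ Z_j+O(\eta),\qquad\nabla\Phi_j=\nabla f_j+(\xi^j)^\top\nabla Z_j+O(\eta). \tag{4}$$

**Lemma 7.** There are $\beta\in[-3,3]$ and continuous convex functions $W_a$ on $\Omega$, with $|W_a|\le5d+6$, such that, with $\varrho=1+\eta\beta$,
$$\varrho W_a(z)+\beta=\min_{v\in\Upsilon}\ \max_{j\text{ with source }a}\Phi_j(z,v). \tag{5}$$
For every interior point $z$ and every $\xi\in\partial W_a(z)$, the following hold.

1. We have $\|\xi\|\le1$. If $a=-l$ with $1\le l\le d+1$, and $\phi_i:=\frac12\vartheta^ir^{2(i-1)}$, then
$$|\xi_i-\phi_iz_i|\le3gh\quad(i\le d-l+1),\qquad|\xi_i|\le g\quad(i>d-l+1). \tag{6}$$
2. Every minimizer $v$ is interior to $\Upsilon$. There are $\xi^j\in\partial W_b(z^j)$ and weights $w_j\ge0$, summing to one and supported on the maximizing modes, such that
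$$\sum_jw_j\nabla\Phi_j=(\varrho\xi,0). \tag{7}$$
3. Up to $O(\eta)$, the weights are $\gamma\vartheta$ for "start reading", $(1-\gamma)\vartheta$ for "start writing", $\vartheta/2$ for each write mode, and $\vartheta/K$ for each auxiliary mode. In a read phase, two modes with consecutive labels $e$ each have weight at least $1/10$.

An *element* is a triple $(a,z,\xi)$ with $z\in\Omega'$ and $\xi\in\partial W_a(z)$. The elements form a compact set. Each has a point $y$ and a linear functional $p$, given by
$$y=\frac{J_a(1,z)}{1+\eta W_a(z)},\qquad p(J_a(\tau,\zeta))=\tau+\eta\bigl[(W_a(z)-\xi^\top z)\tau+\xi^\top\zeta\bigr]. \tag{8}$$
Note that $p(y)=1$.

For each element, fix a choice of $v,w_j,\xi^j$ from Lemma 7. Its *successors* are the elements $(b,z^j,\xi^j)$ with $w_j>0$, whose points and functionals are denoted by $y_j,p_j$. The weight of a path of successors is the product of its weights.

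**Lemma 8.**

1. With $\nu=v/(1+\eta W_a(z))$, every successor satisfies $\varrho y_j=F_jy+G_j\nu$. Furthermore,
$$\varrho\,p(y')=\sum_jw_j\,p_j(F_jy'+G_jv')\quad\text{for all }y',v'. \tag{9}$$
2. The optimal rate is $\rho(\Sigma)=\varrho$.
3. If $|p(y')|\le1$ for all elements, then $\|y'\|\le C$.

Call symmetric compact convex sets $Q_0,\dots,Q_T$ a *normalized chain* if $Q_k\rightsquigarrow\varrho Q_{k+1}$ for $k<T$ and all the functionals (8) are at most one on every $Q_k$. The *gap* between an element and a point $y'\in Q_k$ is $\Gamma=1-p(y')\ge0$.

For $k<T$, choose $v'$ so that all the points $y_j'=(F_jy'+G_jv')/\varrho$ lie in $Q_{k+1}$. By (9), the gaps $\Gamma_j=1-p_j(y'_j)$ satisfy
$$\Gamma=\sum_jw_j\Gamma_j. \tag{10}$$
In particular, the gap at the end of a path of weight $w$ is at most $\Gamma/w$.

### 4.3 Writing and reading

A write cycle consists of "start writing" followed by $d$ write modes. A read cycle is defined likewise. Both take $d+1$ steps and return to the hub. For $y=J_0(\tau,\zeta)$, write $\zeta(y)=\zeta$.

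**Lemma 9.** From any hub element, $L$ write cycles lead to $2^{dL}$ hub elements, each along a path of weight at least $(r2^{-d})^L$. The vectors $\zeta(y)$ of these elements are pairwise at least $c\exp(-\alpha L)$ apart.

**Lemma 10.** Let $Q_0,\dots,Q_T$ be a normalized chain with $T\ge R(d+1)$, where $R\ge1$ is an integer. If $y'\in Q_0$ has gap at most $\omega^R$ to a hub element with point $y$, then
$$\|\zeta(y')-\zeta(y)\|\le C(C_d/h)^R.$$

Since $\omega$ is of order $h^{-2}$, a gap $\varepsilon$ locates a point to within nearly $\sqrt\varepsilon$. Lemma 9 supplies nearly $\varepsilon^{-d/2}$ elements at that separation. This is the origin of the exponent in Theorem 4.

## 5 Examples

**A plant for which periodicity helps.** Let $n=3$, $B=(0,0,1)^\top$ and $A(\theta)=\operatorname{diag}(\frac12U,0)$, where $U$ is a rotation by an irrational multiple of $\pi$. Then $\rho=1/2$. For a centred square $P$, the sets
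$$S_k=2^{-k}\operatorname{convh}\bigl((U^kP\times\{0\})\cup\{\pm B\}\bigr),\qquad0\le k<M,$$
are $(M,2^{-M}\sqrt2)$-contractive. Six vertices thus suffice for every rate above $1/2$.

With $M=1$, no bounded number of vertices suffices. Otherwise the projections, normalized to circumradius one, would have a subsequence converging to a nonzero $U$-invariant polygon, which is impossible. A lower bound for one-step sets therefore does not imply one for periodic sets.

**The smallest instance of Theorem 4.** Take $n=3$ and $m=1$. Let $E_0(z)$ and $E_1(z)$ be the maxima of $2ehz-e^2$ over the even and the odd labels $e$. In the formal limit $\eta=0$, equation (5) reduces to
$$W_0(z)+2\beta=\frac{1-\gamma}2\sum_\pm W_0\Bigl(\frac{r^2z\pm1}2\Bigr)+\gamma\Bigl[g\,\frac{E_0+E_1}2(rz)+W_0\Bigl(\frac{E_1-E_0}4(rz)\Bigr)\Bigr].$$
The first term spreads the critical states over a Cantor set of dimension close to one. The argument of the last term is a sawtooth with slopes $\pm rh/2$. It copies the corners of $W_0$ to ever finer scales.

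## 6 Conclusion

For LPV systems with an input and sufficiently many scheduling vertices, the vertex exponent $(n-m-1)/2$ is approached on open sets of plants, even when the sets may vary arbitrarily with time. Periodic terminal sets can give large savings for particular plants, but no smaller exponent holds for almost all plants.

The open sets constructed here are small, and $q_0$ grows as $s$ approaches $(n-m-1)/2$. We have not treated the endpoint exponent or the case of few scheduling vertices. The bounds concern vertex counts, and do not cover ellipsoidal sets or the size of lifted descriptions of polytopes.

## Appendix. Proofs

**Proof of Lemma 2.** For part 1, let $y\in\pi S$ and choose $v$ with $(y,v)\in S$. Since $\pi B=0$, we have $F_jy+G_jv\in\pi S'$ for every $j$.

For part 2, we may assume that $P$ is symmetric. By [10], a convex body in the unit ball of $\mathbb R^{d+1}$ is within Hausdorff distance $\delta$ of a polytope with $O(\delta^{-d/2})$ vertices, with a constant depending only on $d$. Apply this with $P$ in John's position and rescale. We obtain a polytope $Q$ with $Q\subseteq P\subseteq(1+\varepsilon)Q$ and $t(Q)=O(\varepsilon^{-d/2})$. Hence $Q\rightsquigarrow(1+\varepsilon)\mu Q$.

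Lift each vertex $y$ of $Q$ to $(y,v)$, where $v$ witnesses this relation. Let $S$ be the convex hull of these points and of $\{0\}\times\{v:\|v\|_1\le\delta'\}$. A linear functional that is nonpositive on $S$ vanishes on the $v$-space, and then on the $y$-space. So $S$ is a PC-set. For small $\delta'>0$ we have
$$\pi A(\theta)S\subseteq(1+\varepsilon)\mu Q=(1+\varepsilon)\mu\,\pi S.$$
The input assigns the remaining coordinates freely, so $S\to(1+\varepsilon)\mu S$. Finally, $t(S)\le t(Q)+2m$. $\square$

**Proof of Lemma 7.** Let $\mathcal C$ consist of the convex functions $W$ on $\Omega$ that vanish at the origin and are $g$-Lipschitz in each coordinate. This set is convex and compact in the uniform norm, and $|W|\le dg\le1$ on it.

Fix $W\in\mathcal C$ and $\beta\in[-3,3]$. Using $W$ whenever the target is the hub, define $W_{\pm d},\dots,W_{\pm1}$ and finally $W_0$ by (5). These functions are convex and depend continuously on $(W,\beta)$. We verify their properties in this order, and then find a fixed point.

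*Minimizers and values.* First replace $\Phi_j$ by $f_j+W_b\circ Z_j$. In the hub and write phases, the two main modes are equal at a value $v_1^*$ with
$$|v_1^*|\le2(5d+6)/K\le1/4.$$
In a read phase, all main modes have the same $Z_j$. With $E_0,E_1$ as in Section 5, the even and odd maxima are equal at $v_1^*=(E_1-E_0)(z_1)/4$. Since
$$2ehz_1-e^2=(hz_1)^2-(hz_1-e)^2, \tag{11}$$
and each parity has a label within distance one of $hz_1$, again $|v_1^*|\le1/4$. By (6), the target function is $g$-Lipschitz in its last coordinate. The even maximum therefore increases in $v_1$, and the odd maximum decreases, with slopes of modulus at least $g$.

In every phase, the maximum over the main modes is thus at least $\mu_0+g|v_1-v_1^*|-\bar v$, with equality at $v_1=v_1^*$. Here $\mu_0$ is within distance one of a convex combination of target values. The auxiliary modes have values $Kv_i$. All these expressions equal $\vartheta\mu_0$ at the point $v^*$ with
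$$v_i^*=\mu_0/(K+m-1)\qquad(i\ge2),$$
and $\|v^*\|\le1/4$. At $v^*+\delta$, their maximum exceeds $\vartheta\mu_0$ by
$$\max\{g|\delta_1|-\delta_2-\dots-\delta_m,\ K\delta_2,\dots,K\delta_m\}.$$
This function is positively homogeneous and is positive for $\delta\ne0$.

By (4), the true minimizers are therefore $v^*+O(\eta)$. They are interior, and
$$W_a(z)=\vartheta\mu_0-\beta+O(\eta). \tag{12}$$
Each of the $d+1$ steps increases the bound on the values by at most five. This gives $|W_a|\le5d+6$.

*Weights.* At an interior minimizer, $(\varrho\xi,0)$ is a subgradient of $\max_j\Phi_j$. The subdifferential rule for a maximum gives (7).

By (4), the $v_i$-component of (7), for $i\ge2$, says that $K$ times the $i$-th auxiliary weight equals the total main weight, up to $O(\eta)$. The total main weight is therefore $\vartheta+O(\eta)$. The $v_1$-component then gives the stated hub and write weights.

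In a read phase, the $v_1$-components of the subgradients lie in $[g,3g]$ for even labels and in $[-3g,-g]$ for odd labels, up to $O(\eta)$. Each parity thus has weight at least $\vartheta/4-O(\eta)$. By (4) and (11), every maximizing label satisfies
$$|e-hz_1|\le1+O(\eta). \tag{13}$$
There are at most two such labels of each parity. Hence one label of each parity has weight at least $1/10$, and these two are consecutive by (13).

*Slopes.* In write and read phases, the $z$-components of (7) give
$$\xi_{i+1}=r\sum_{j\text{ main}}w_j\xi_i^j+O(\eta)\qquad(i<d). \tag{14}$$
In a write phase we also have $\xi_1=\frac r2\sum_{j\text{ main}}w_j\xi_d^j+O(\eta)$. The factor $r<1$ absorbs the errors. By induction, the subgradients of $W_l$ are bounded by $g/2$ in the first $d-l+1$ coordinates and by $g$ in the others.

In a read phase, $\xi_1=2gh\sum_ew_ee+O(\eta)$. By (13), this is within $2gh+O(\eta)$ of $\phi_1z_1$. Moreover, $z_i^j=rz_{i+1}+O(\eta)$ for main modes, and $\phi_{i+1}=\vartheta r^2\phi_i$. Thus (14) proves (6) for $l=d,\dots,1$. In particular, all read subgradients have norm at most $1/2+3gh\le1$.

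At the hub, finally,
$$\|\xi\|\le r(\gamma+g/2)+O(\eta)\le g.$$
Hence $W_0-W_0(0)\in\mathcal C$.

*Fixed point.* Map $(W,\beta)$ to the pair consisting of $W_0-W_0(0)$ and the point of $[-3,3]$ nearest to $\beta+W_0(0)$. Schauder's theorem gives a fixed point. By (12) and induction over the phases, $W_0<0$ if $\beta=3$, and $W_0>0$ if $\beta=-3$. A fixed point must therefore have $W_0(0)=0$, and so $W_0=W$. $\square$

**Proof of Lemma 8.** *Part 1.* For a maximizing mode, (5) gives
$$\tau_j(1+\eta W_b(z^j))=1+\eta\Phi_j(z,v)=\varrho(1+\eta W_a(z)).$$
Together with (3), this proves $\varrho y_j=F_jy+G_j\nu$. By (3), (8) and the chain rule,
$$p_j(F_jJ_a(1,z')+G_jv')=1+\eta\Phi_j(z,v)+\eta\nabla\Phi_j\cdot(z'-z,v'-v). \tag{15}$$
Averaging with (7) gives (9) for $y'=J_a(1,z')$. The general case follows by linearity.

*Part 2.* Let $P\rightsquigarrow\mu P$ for a PC-set $P$, and let $H>0$ be the maximum of $p(y')$ over all elements and all $y'\in P$. Equation (9) gives $\varrho H\le\mu H$. By Lemma 2, $\rho\ge\varrho$.

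For the converse, we must also account for modes applied outside their source phase. As $\eta\to0$, uniformly over the family,
$$\varrho\to1,\qquad G_j\to0,\qquad F_j\to F_j^0:=O_b\operatorname{diag}(1,\Lambda_j)O_a^\top,$$
where $\Lambda_j=\nabla_zZ_j$ has Euclidean norm at most $r$. For $j>q_0$, put $F_j^0=0$. For $j\le q_0$, the map $F_j^0$ sends $o_a$ to $o_b$ and strictly shortens every vector not parallel to $o_a$.

Choose $r_0\in(0,1)$ larger than all the numbers $\|F_j^0o_{a'}\|_2$ for which $a'$ is not the source of $j$. Let $\mathcal B$ be the Euclidean ball of radius $r_0$, and let $P^0$ be the convex hull of $\mathcal B$ and all $\pm o_a$. Those points $F_j^0o_{a'}$ lie in the interior of $P^0$. So do the compact sets $F_j^0\mathcal B$, because their only possible points of norm $r_0$ are $\pm r_0o_b$.

Let $P$ be the symmetric convex hull of $\mathcal B$ and the points of all elements. The points of phase $a$ tend to $o_a$, so $P$ tends to $P^0$ in the Hausdorff distance. For small $\eta$, the following hold.

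- With input zero, every mode maps $\mathcal B$ into $\varrho P$.
- With input $\nu$, the point of an element is mapped into $\varrho P$ by every mode whose source is not the phase of that element.
- With the same input, each remaining mode maps it to $\kappa\varrho$ times the point of an element, where $0<\kappa\le1$ by (5).

By symmetry and convexity, $P\rightsquigarrow\varrho P$. Lemma 2 now gives $\rho\le\varrho$.

*Part 3.* Write $y'=J_{-1}(\tau,\zeta)$. Any functional of phase $-1$ gives $|\tau|\le2+O(\eta)\|\zeta\|$. Choose $i$ with $|\zeta_i|=\|\zeta\|$. Take two elements of phase $-1$ whose registers are $\pm1/2$ times the $i$-th unit vector. Since $\phi_i\ge1/16$ and $h\ge48d$, (6) gives
$$|(\xi^+-\xi^-)^\top\zeta|\ge(1/16-6ghd)\|\zeta\|\ge\|\zeta\|/32.$$
Subtracting the two functionals yields $\|\zeta\|/32\le2/\eta+O(|\tau|)$. For small $\eta$, these inequalities bound both $\zeta$ and $\tau$. $\square$

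**Proof of Lemma 9.** By Lemma 7, each of the $2^d$ write cycles has weight
$$(1-\gamma)\vartheta^{d+1}2^{-d}+O(\eta)\ge r2^{-d}.$$

Consider two elements in the same hub or write phase, with registers $z,\hat z$ and minimizers $v,\hat v$. All $m+1$ modes of that phase are maximizing for both. The differences $\Phi_j(\hat z,\hat v)-\Phi_j(z,v)$ are therefore independent of $j$. By the subgradient estimate in (4), they equal
$$\nabla_vf_j\cdot(\hat v-v)+O(\|\hat z-z\|)+O(\eta\|\hat v-v\|).$$
The vectors $\nabla_vf_j$ are affinely independent, so $\|\hat v-v\|=O(\|\hat z-z\|)$. The map $(z,v)\mapsto z^j-Z_j(z,v)$ has Lipschitz constant $O(\eta)$. Consequently,
$$\hat z^j-z^j=\Lambda_j(\hat z-z)+O(\eta\|\hat z-z\|). \tag{16}$$
The product of the $\Lambda_j$ over a write cycle is $(r^{d+1}/2)I$. A common write cycle therefore multiplies distances by at least $r^{d+2}/2=\exp(-\alpha)$.

Now take two different sign sequences and the last step at which they differ. Immediately after that step, the last register coordinates differ by at least $1-r-O(\eta)$. By (16), the rest of that cycle reduces the distance by at most a constant factor. At most $L$ common cycles follow. This proves the separation for the registers. It passes to $\zeta(y)=z/(1+\eta W_0(z))$, since this map changes distances by a factor $1+O(\eta)$. $\square$

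**Proof of Lemma 10.** We first analyse one read cycle, starting with an arbitrary gap $\Gamma$.

At each step select $m+1$ modes: the auxiliary modes and two main modes. In a read phase, the latter are the consecutive labels from Lemma 7. Follow "start reading", and then a selected read mode at every step. This path has weight at least $\omega$. Let $y'$ follow the same modes within the chain. All selected weights are bounded below, so by (10) the gaps on the path, and those of all selected successors, are at most $C\Gamma$.

Number the states on the path by $l=0,\dots,d+1$. At step $l$, write the difference between the chain point and the point of the element as $J_a(\delta\tau^l,\delta\zeta^l)$. For $l\le d$, put $\delta\nu^l=v'-\nu$. Let $X=\max_l\|\delta\zeta^l\|$. The symbol $\mathcal E$ denotes any quantity of norm at most $O(\eta)X+C\Gamma$.

Since $p(y'-y)$ is minus the current gap, (8) gives $\delta\tau^l=\mathcal E$. For a selected mode $j$, the linear extension of (15) gives
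$$-\varrho\Gamma_j=(1+O(\eta))\,\delta\tau^l+\eta\nabla\Phi_j\cdot(\delta\zeta^l,\delta\nu^l).$$
Subtract these identities for two selected modes and divide by $\eta$. Then
$$(\nabla\Phi_j-\nabla\Phi_{j'})\cdot(\delta\zeta^l,\delta\nu^l)=\mathcal E. \tag{17}$$

For the two main modes, the coefficient of $\delta\nu_1^l$ in (17) has modulus at least $2g-O(\eta)$, and the other input coefficients are $O(\eta)$. Comparing the auxiliary modes with a main mode gives the coefficient matrix $KI+\mathbf 1\mathbf 1^\top+O(\eta)$ for the remaining inputs. These $m$ equations imply $\|\delta\nu^l\|\le O(X)+C\Gamma$. Thus every $O(\eta)$ multiple of $\delta\nu^l$ is of type $\mathcal E$.

By (3), it follows that
$$\delta\zeta^1=r\delta\zeta^0+\mathcal E,\qquad\delta\zeta^{l+1}=(r\delta\zeta_2^l,\dots,r\delta\zeta_d^l,\delta\nu_1^l)+\mathcal E\quad(1\le l\le d).$$
Put $\chi_i=|\delta\zeta_i^0|$ and $\psi=\|\delta\zeta^{d+1}\|$. For $1\le l\le d$ and $i\le d-l+1$, we obtain
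$$\delta\zeta_i^l=r^l\delta\zeta^0_{i+l-1}+\mathcal E.$$
The other coordinates of $\delta\zeta^l$, and also $\delta\nu_1^l$, remain in the register until the end of the cycle. Their moduli are therefore at most $r^{-d}\psi+\mathcal E\le2\psi+\mathcal E$. In particular,
$$X\le\|\delta\zeta^0\|+2\psi+\mathcal E. \tag{18}$$

Apply (17) and (4) to the consecutive read labels $e,e'$ at step $l$:
$$\pm2gh\,\delta\zeta_1^l\pm4g\,\delta\nu_1^l+(\xi^e-\xi^{e'})^\top(r\delta\zeta_2^l,\dots,r\delta\zeta_d^l,\delta\nu_1^l)=\mathcal E.$$
The two successor registers differ by $O(\eta)$. By (6), the first $d-l$ coordinates of $\xi^e-\xi^{e'}$ are bounded by $6gh+O(\eta)$, and the others by $2g$. Dividing by $2ghr^l$, we find
$$\chi_l\le3\sum_{i>l}\chi_i+\frac{4(d+2)}h\,\psi+\mathcal E.$$
Back substitution from $l=d$ gives $\|\delta\zeta^0\|\le C_d\psi/(3h)+\mathcal E$. For small $\eta$, (18) allows the term $O(\eta)X$ to be absorbed. Hence
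$$\|\delta\zeta^0\|\le\frac{C_d}h\|\delta\zeta^{d+1}\|+C\Gamma. \tag{19}$$

Now apply (19) to $R$ successive read cycles. After $i$ cycles the gap is at most $\omega^{R-i}$. The final difference is at most $C$, by symmetry of the chain and part 3 of Lemma 8. Since $\omega\le C_d/(2h)$,
$$\|\zeta(y')-\zeta(y)\|\le C(C_d/h)^R+C\sum_{i<R}(C_d/h)^i\omega^{R-i}\le C'(C_d/h)^R.\qquad\square$$

**Proof of Theorem 4.** Multiplying all $A_j$ by $\kappa>0$ multiplies $\rho$ by $\kappa$ and turns a tube $(S_k)$ into $(\kappa^kS_k)$. It therefore suffices to treat $\mathcal U_0$, and to let $\mathcal U$ be the union of its scalings. On $\mathcal U_0$ we have $\rho=\varrho>0$ by Lemma 8.

*Choice of scales.* For an integer $L\ge1$, put
$$R=\Bigl\lceil\frac{\alpha L}{\log(h/C_d)}\Bigr\rceil+R_0,\qquad T=d+(L+R)(d+1).$$
Fix the constant $R_0$ so that the radius in Lemma 10 is less than half the separation in Lemma 9. The inequality (2) is strict, and $T$ grows linearly in $L$. Hence there is a $c_1>0$ such that, for all $L$,
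$$\varepsilon\le c_12^{-dL/s}\quad\Longrightarrow\quad6\cdot10^d\,T\varepsilon r^{-L}\le\omega^R. \tag{20}$$
Let $L$ be the largest integer satisfying the left side. If there is no such $L\ge1$, the theorem holds after decreasing $c$.

*Windows with little growth.* Let $(S_k)$ be a tube of rate at most $(1+\varepsilon)\varrho$. Define
$$Q_k=\varrho^{-k}\operatorname{convh}(\pm\pi S_k),$$
and let $H_k>0$ be the maximum of $p(y')$ over all elements and all $y'\in Q_k$. Then $Q_k\rightsquigarrow\varrho Q_{k+1}$, so $H_k$ is nondecreasing by (9). The rate assumption gives $\log H_k\le\varepsilon k+o(k)$. Therefore
$$\sum_{k<I}\log\frac{H_{k+T}}{H_k}\le T\log\frac{H_{I+T}}{H_0}\le T\varepsilon I+o(I).$$
For large $I$, at least half of the indices $k<I$ satisfy $\log(H_{k+T}/H_k)\le3T\varepsilon$.

*Counting vertices.* Fix such a $k$. After division by $H_{k+T}$, the sets $Q_k,\dots,Q_{k+T}$ form a normalized chain. Some element has gap at most $3T\varepsilon$ to a point of its first set. By Lemma 7, a path of length $d'\le d$ and weight at least $10^{-d}$ leads from this element to the hub. There the gap is at most $3\cdot10^dT\varepsilon$.

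Follow all $2^{dL}$ sequences of $L$ write cycles. They end at time $k'=k+d'+L(d+1)$. By (10) and Lemma 9, the arithmetic mean of the final gaps is at most $3\cdot10^dT\varepsilon r^{-L}$. By (20), at least half of these gaps are at most $\omega^R$.

For each such element, choose a vertex of the normalized set $Q_{k'}$ that maximizes its functional. This does not increase the gap. At least $R(d+1)$ steps of the chain remain, so Lemma 10 applies. By the choice of $R_0$, different elements receive different vertices. Thus
$$2t(S_{k'})\ge t(Q_{k'})\ge2^{dL}/2.$$

Each $k'$ arises from at most $d+1$ values of $k$. The complexity of the tube is therefore at least $2^{dL}/(8(d+1))$. Maximality of $L$ gives $2^{dL}\ge2^{-d}(c_1/\varepsilon)^s$, which completes the proof. $\square$

**Proof of Corollary 6.** The sets $\{\rho<\mu\}$ and $\{t^\star<X\}$ are countable unions of semialgebraic sets, so they are measurable. Write $(A_1,\dots,A_q)=\kappa\hat A$, where $\hat A$ has Euclidean norm one. The radius $\kappa$ is independent of $(\hat A,B)$, and $\log\kappa$ has a bounded, continuous and everywhere positive density. Moreover, $\rho(\Sigma)=\kappa\rho(\hat A,B)$.

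Conditioning on $(\hat A,B)$ gives $\Pr(1-\varepsilon\le\rho<1)\le C\varepsilon$ for $\varepsilon\le1/2$. If $\rho<1-\varepsilon$, then Proposition 3 with $\mu=1-\varepsilon$ gives $t^\star\le C\varepsilon^{-d/2}$. Hence $\Pr(\rho<1,\ t^\star>X)\le CX^{-2/d}$.

With positive probability, $(\hat A,B)\in\mathcal U$ and $\rho(\hat A,B)$ lies in a suitable fixed compact subinterval of $(0,\infty)$. Consequently,
$$\Pr(\Sigma\in\mathcal U,\ 1-\varepsilon<\rho<1)\ge c\varepsilon.$$
On this event, Corollary 5 gives $t^\star\ge c\varepsilon^{-s}$. Dividing both estimates by $\Pr(\rho<1)>0$ proves the tail bounds.

If $n\ge m+4$, then $d/2>1$ and we may take $s=1$. The lower bound on the tail is then not integrable. $\square$
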